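\documentclass[preprint]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\newproof{proof}{Proof}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Lower Bound on the Non-Uniformity of Frame Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Parseval frame of $n$ vectors in $\mathbb{C}^k$ is $m$-uniform if every set of $m$ erasures gives an error operator of the same norm. We prove that for $m\le n-k$ this one condition forces $\ell$-uniformity for all $\ell\le m$, and we classify the $m$-uniform frames for every $m$. We then rule out approximate uniformity. It is known that the largest zero $\xi$ of a Jacobi polynomial lies between the best and the worst $m$-erasure error. We show that there are absolute constants $\varepsilon>0$ and $\beta_0$ such that, for $k\ge2$ and $4\le m\le n-k-\beta_0$, the worst error of every Parseval frame is at least $\xi+\varepsilon\min\{\xi-k/n,\,1-\xi\}$. No such bound holds for $m=3$ or for $k=1$.
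\end{abstract}

\maketitle

%*********************************************************************
\section{Introduction}
%*********************************************************************

The frames that best withstand one or two erasures treat all erasures alike. Equal norm Parseval frames are optimal for one erasure \cite{CK}, and equiangular tight frames (ETFs), when they exist, are optimal for two \cite{HP,SH}. Hoffman and Solazzo \cite{HS} call a frame \emph{$m$-uniform} if all sets of $m$ erasures give the same error, and \emph{completely $m$-uniform} if it is $\ell$-uniform for every $\ell\le m$. Extending work of Bodmann and Paulsen \cite{BP} on real frames, they showed that the non-trivial completely $3$-uniform frames come from skew-symmetric conference matrices, and that only the one with four vectors is completely $4$-uniform.

This leaves two ways to look for frames that treat many erasures alike. One may ask for uniformity at a single $m$, giving up equal norms and equal angles, or one may ask only that the errors be nearly equal. In this paper we show that the first relaxation gives nothing new and, outside a bounded set of values of $m$, neither does the second.

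Consider Parseval frames of $n$ vectors in $\mathbb{C}^k$. For $m>n-k$ every $m$-erasure error equals $1$. For $m\le n-k$ we prove that an $m$-uniform frame is completely $m$-uniform, which yields a full classification. Our main result, Theorem \ref{gap}, is quantitative. It implies that the worst error $e_m^\infty$ and the best error $e_m^{\min}$ satisfy
$$
e_m^\infty-e_m^{\min}\ \ge\ \varepsilon'\min\{e_m^\infty-k/n,\ 1-e_m^{\min}\}
$$
whenever $k\ge2$ and $4\le m\le n-k-\beta_0$, with absolute constants $\varepsilon'>0$ and $\beta_0$. The ratios between $m$, $k$ and $n$ are otherwise arbitrary. Every equal norm frame satisfies the reverse inequality with constant $1$, so the bound is sharp up to the value of $\varepsilon'$.

Several earlier results are close to ours. Attas, Boussa\"iri and Souktani \cite{ABS} characterized the Hermitian matrices whose principal submatrices of a given order share their whole spectrum, and King \cite{King} classified the ETFs with an $m$-homogeneous symmetry group for $m\ge3$. We assume only that the largest eigenvalues agree. For real frames and $3\le m\le n-2$, our classification can be deduced from a structure theorem of Blekherman, Dey, Shu and Sun \cite[Theorem 2.3]{BDSS}. These results all concern exact equality. On the quantitative side, the interlacing families of Marcus, Spielman and Srivastava \cite{MSS} place the largest zero $\xi$ of a Jacobi polynomial between $e_m^{\min}$ and $e_m^\infty$. For $m=2$ the inequality $e_m^\infty\ge\xi$ is the Welch bound. We determine when $e_m^\infty=\xi$, and in the range above we improve the inequality by an absolute constant factor.

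Section 2 fixes notation and collects the known facts that we use. Section 3 contains the results and their proofs.

%*********************************************************************
\section{Preliminaries}
%*********************************************************************

An {\bf $(n,k)$-frame} $F$ is a Parseval frame of $n$ vectors in $\mathbb{C}^k$, where $1\le k<n$. Real frames are included. Its analysis operator $V$ is an $n\times k$ isometry, and $P=VV^*$ is a projection of rank $k$. For $S\subseteq\{1,\dots,n\}$, let $V_S$ consist of the rows of $V$ indexed by $S$. We write $X_S$ for the compression of a square matrix $X$ to $S$, and $\lambda_\ell(X)$ for the $\ell$-th largest eigenvalue of a Hermitian matrix. Erasing the coefficients in $S$ gives the error operator $V_S^*V_S$, which has the same non-zero eigenvalues as $P_S$.

\begin{defn}
The worst and the best $m$-erasure errors of $F$ are
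$$
e_m^\infty(F)=\max_{|S|=m}\|P_S\|,\qquad e_m^{\min}(F)=\min_{|S|=m}\|P_S\|.
$$
\end{defn}

If $m>n-k$, then the range of $P$ meets every $m$-dimensional coordinate subspace non-trivially, and both errors equal $1$. Throughout we put
$$
\gamma=\frac kn,\qquad c=\sqrt{\frac{k(n-k)}{n^2(n-1)}},\qquad Q=\frac{P-\gamma I}{c}.
$$
A {\bf Seidel matrix} is a Hermitian matrix with zero diagonal and unimodular entries elsewhere. The frame $F$ is an ETF exactly when $Q$ is a Seidel matrix \cite{HP}. \emph{Switching} means conjugating by a diagonal unitary matrix. A \emph{skew conference matrix} is a real skew-symmetric $n\times n$ matrix $C$ with off-diagonal entries $\pm1$ and $CC^T=(n-1)I$.

Let $p_S(t)=\det(tI-P_S)$. The principal minors of $P$ of order $j$ add up to $\binom kj$, so the mean of $p_S$ over all $m$-sets is
\begin{equation}\label{mean}
J_{n,k,m}(t)=\sum_{j=0}^m(-1)^j\binom mj\frac{\binom kj}{\binom nj}\,t^{m-j}.
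\end{equation}
Suppose that $1\le m\le n-k$, and set
$$
r=\min\{k,m\},\qquad \alpha=|k-m|,\qquad \beta=n-k-m.
$$
Let $\pi_0,\pi_1,\dots$ be the monic Jacobi polynomials for the weight $t^\alpha(1-t)^\beta$ on $[0,1]$. Their explicit expansion \cite[Chapter IV]{Sz} gives
\begin{equation}\label{jacobi}
J_{n-2j,\,k-j,\,m-j}(t)=t^{m-r}\pi_{r-j}(t)\qquad(0\le j\le r).
\end{equation}
They satisfy a recurrence $\pi_{i+1}=(t-y_i)\pi_i-z_i\pi_{i-1}$, in which
\begin{equation}\label{coeff}
z_{r-h}=\frac{(k-h)(m-h)(n-k-h)(n-m-h)}{(n-2h)^2\big((n-2h)^2-1\big)}\qquad(1\le h<r).
\end{equation}
We denote the largest zero of $J_{n,k,m}$ by $\xi=\xi_{n,k,m}$. Zeros of consecutive orthogonal polynomials strictly interlace, so $0<\xi<1$, and $\pi_i(t)>0$ for $t\ge\xi$ and $i<r$. By (\ref{mean}), the zeros $x_1,\dots,x_m$ of $J_{n,k,m}$ satisfy
\begin{equation}\label{moments}
\sum x_i=m\gamma,\qquad \sum(x_i-\gamma)^2=m(m-1)c^2.
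\end{equation}
In particular, $\xi_{n,k,1}=\gamma$ and $\xi_{n,k,2}=\gamma+c$.

The next proposition comes from \cite[Theorem 2.7 and Section 5]{MSS}. Since that paper works over $\mathbb{R}$, we recall the argument, in the form used by Ravichandran \cite{Rav}.

\begin{prop}\label{interlace}
For $1\le\ell\le m\le n-k$, the $\ell$-th largest zero of $J_{n,k,m}$ lies between the least and the greatest value of $\lambda_\ell(P_S)$ over the $m$-sets $S$. In particular, $e_m^{\min}(F)\le\xi\le e_m^\infty(F)$.
\end{prop}

\begin{proof}
For $|T|\ge m$, let $q_T$ be the mean of $p_S$ over the $m$-subsets of $T$. Since $p_T'=\sum_{x\in T}p_{T-x}$, it is a multiple of the derivative of $p_T$ of order $|T|-m$. If $|T|>m$, then $q_T$ is the mean of the $q_{T-x}$. It also interlaces each of them, by Cauchy's theorem and because differentiation preserves interlacing. By \cite[Lemma 2.11]{MSS}, the $\ell$-th zero of a mean of monic polynomials with a common interlacing lies between the extreme values of their $\ell$-th zeros. Start from $T=\{1,\dots,n\}$ and delete one index at a time.\qed
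\end{proof}

We also need the following variant of \cite[Lemma 5.2]{MSS}.

\begin{lem}\label{updown}
If $|T|=s$, then
$$
\sum_{y\notin T}p_{T+y}=\big((n-2s)t-k+s\big)p_T-t(1-t)\sum_{x\in T}p_{T-x}.
$$
\end{lem}

\begin{proof}
Let $v_y=(P_{xy})_{x\in T}$. Then $p_{T+y}=p_T\cdot(t-P_{yy}-v_y^*(tI-P_T)^{-1}v_y)$, and $P^2=P$ gives $\sum_{y\notin T}v_yv_y^*=P_T-P_T^2$. With $\lambda_i=\lambda_i(P_T)$, the left side divided by $p_T$ is therefore
$$
(n-s)t-k+\sum_i\Big(\lambda_i-\frac{\lambda_i(1-\lambda_i)}{t-\lambda_i}\Big)
=(n-s)t-k+\sum_i\Big(1-t-\frac{t(1-t)}{t-\lambda_i}\Big).
$$
Now use $p_T\sum_i(t-\lambda_i)^{-1}=p_T'=\sum_xp_{T-x}$.\qed
\end{proof}

%*********************************************************************
\section{Results}
%*********************************************************************

\begin{defn}[\cite{HS}]
A frame $F$ is {\bf $m$-uniform} if $e_m^{\min}(F)=e_m^\infty(F)$. It is {\bf completely $m$-uniform} if it is $\ell$-uniform for $\ell=1,\dots,m$.
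\end{defn}

\begin{thm}\label{rigid}
Let $F$ be an $(n,k)$-frame and let $1\le m\le n-k$. The following are equivalent:
\begin{enumerate}
\item $F$ is $m$-uniform,
\item $e_m^\infty(F)=\xi_{n,k,m}$,
\item $\det P_T=\binom kj/\binom nj$ whenever $|T|=j\le m$,
\item $F$ is completely $m$-uniform.
\end{enumerate}
\end{thm}

The proof rests on two lemmas, which we state quantitatively for later use. Given a tuple $(a_1,b_1,\dots,a_j,b_j)$ of distinct indices and a real function $g$ on $j$-sets, put
$$
\chi(S)=\prod_{i=1}^j\big(1_S(a_i)-1_S(b_i)\big),\qquad \Delta g=\sum_{|T|=j}\chi(T)g(T).
$$
The functions $\chi$ are familiar from design theory \cite{GJ}. Note that $\Delta$ annihilates constants. We write $\delta_j$ for $\Delta g$ when $g(T)=\det P_T$, so that $\delta_j=0$ for $j>k$. For a $(j-1)$-set $T'$, let $\partial g(T')$ be the mean of $g(T'+y)$ over $y\notin T'$. Applied to a function of tuples or of sets, $\E$ denotes the uniform mean.

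\begin{lem}\label{key}
Let $1\le m\le n-k$ and $\Lambda=e_m^\infty(F)$. For $1\le j\le r$,
$$
\E|\delta_j|\le2^j\,\frac{\pi_r(\Lambda)}{\pi_{r-j}(\Lambda)}.
$$
\end{lem}

\begin{proof}
For a $k$-set $B$, let $w(B)=|\det V_B|^2$. This is the determinantal measure of $P$; see \cite{Ly}. For diagonal $X$, the Cauchy--Binet formula gives
$$
\det(I+XP)=\det\big(V^*(I+X)V\big)=\sum_Bw(B)\prod_{x\in B}(1+X_{xx}).
$$
Comparing coefficients, and then expanding $p_S$ in principal minors, we get
\begin{equation}\label{dpp}
\det P_T=\sum_{B\supseteq T}w(B),\qquad p_S(t)=\sum_Bw(B)\prod_{x\in S}\big(t-1_B(x)\big).
\end{equation}
In particular, $\delta_j=\sum_Bw(B)\chi(B)$.

Fix $B$ and sum $\chi(S)\prod_{x\in S}(t-1_B(x))$ over the $m$-sets $S$. Only sets containing exactly one index from each pair contribute. The $i$-th pair gives the factor $1_B(b_i)-1_B(a_i)$, and the product of these factors is $(-1)^j\chi(B)$. If this is non-zero, then $B$ contains exactly $k-j$ of the other $n-2j$ indices. By (\ref{mean}) for a diagonal projection, those indices give the factor $\binom{n-2j}{m-j}J_{n-2j,k-j,m-j}(t)$. Hence
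\begin{equation}\label{identity}
\sum_{|S|=m}\chi(S)p_S(t)=(-1)^j\delta_j\binom{n-2j}{m-j}t^{m-r}\pi_{r-j}(t).
\end{equation}

At $t=\Lambda$ every $p_S$ is non-negative, and $\pi_{r-j}(\Lambda)>0$ because $\Lambda\ge\xi$. There are $2^j\binom{n-2j}{m-j}$ sets with $\chi(S)\ne0$. Thus $|\delta_j|\Lambda^{m-r}\pi_{r-j}(\Lambda)$ is at most $2^j$ times the mean of $p_S(\Lambda)$ over these sets. Averaged over all tuples, that mean becomes $J_{n,k,m}(\Lambda)=\Lambda^{m-r}\pi_r(\Lambda)$.\qed
\end{proof}

\begin{lem}\label{invert}
For each $j\ge1$ there is a constant $C_j$ such that, if $n\ge2j$, every real function $g$ on $j$-sets satisfies
$\E|g|\le\E|\Delta g|+C_j\,\E|\partial g|$.
\end{lem}

\begin{proof}
Fix a $j$-set $T$. Let $h_i$ be the mean of $g$ over the $j$-sets with exactly $i$ elements outside $T$, so that $h_0=g(T)$. For $1\le i\le j$, let $d_i$ be the mean of $\partial g$ over the $(j-1)$-sets with exactly $i-1$ elements outside $T$. Such a set omits $i$ elements of $T$ and $n-j-i+1$ other indices, so
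$$
i\,h_{i-1}+(n-j-i+1)h_i=(n-j+1)d_i.
$$
That is, $h_i=-\rho_ih_{i-1}+(1+\rho_i)d_i$, where $\rho_i=i/(n-j-i+1)$ lies in $(0,j]$.

The mean of $\Delta g$ over the tuples with $\{a_1,\dots,a_j\}=T$ is $\sum_i(-1)^i\binom jih_i$. By the recursion, this is $g(T)\sum_{i=0}^j\binom ji\rho_1\cdots\rho_i$ plus a linear combination of the $d_i$ with coefficients bounded in terms of $j$. The factor multiplying $g(T)$ is at least $1$. Take absolute values, average over $T$, and use $\E|d_i|\le\E|\partial g|$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{rigid}]
Proposition \ref{interlace} shows that (1) implies (2). Assume (2). By Lemma \ref{key}, $\delta_j$ vanishes identically for $1\le j\le r$. We prove (3) by induction on $j$, the cases $j=0$ and $j>k$ being trivial. Let $1\le j\le r$, so that $2j\le k+m\le n$, and let $g(T)=\det P_T-\binom kj/\binom nj$. By (\ref{dpp}),
$$
\sum_{y\notin T'}\det P_{T'+y}=(k-j+1)\det P_{T'}
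$$
for every $(j-1)$-set $T'$. The induction hypothesis then gives $\partial g=0$. Since also $\Delta g=0$, Lemma \ref{invert} gives $g=0$. Under (3), the polynomial $p_S$ depends only on $|S|$ when $|S|\le m$, which gives (4). Finally, (4) contains (1).\qed
\end{proof}

We next rewrite condition (3) in terms of $Q$. Let $2\le k\le n-2$, and put
$$
\mu=\frac{1-2\gamma}{c},\qquad\tau=\frac{\mu}{n-2}.
$$
A direct calculation gives
\begin{equation}\label{tau}
1-\tau^2=\frac{n^2}{(n-2)^2}\cdot\frac{(k-1)(n-k-1)}{k(n-k)}\ge\frac14.
\end{equation}
At $t=\gamma$, Lemma \ref{updown} reads
\begin{equation}\label{Qrec}
\sum_{y\notin T}\det Q_{T+y}=-|T|\,\mu\det Q_T-(n-1)\sum_{x\in T}\det Q_{T-x}.
\end{equation}
Averaging (\ref{Qrec}), we find that the means $\bar g_j$ of $\det Q_T$ over the $j$-sets are
\begin{equation}\label{targets}
\bar g_1=0,\quad\bar g_2=-1,\quad\bar g_3=2\tau,\quad\bar g_4=3-6\tau^2+\frac{6(1-\tau^2)}{n-3}.
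\end{equation}
The following lemma shows that for $n\ge5$ no single $4\times4$ Hermitian matrix has these principal minors. It takes the place of the Ramsey argument and the computer check in \cite{HS}.

\begin{lem}\label{four}
Let $X$ be a $4\times4$ Seidel matrix whose principal minors of order $3$ all equal $2\tau$, where $|\tau|<1$. Then either $\det X=1-4\tau^2$, or $\tau=0$ and $\det X=9$.
\end{lem}

\begin{proof}
Switch so that the off-diagonal entries of the first row are $1$. Put $x=X_{23}$, $y=X_{34}$, $z=X_{42}$ and $\tau=\cos\vartheta$. The hypothesis says that $x,y,z\in\{e^{i\vartheta},e^{-i\vartheta}\}$ and $\operatorname{Re}(xyz)=\tau$. Moreover,
$$
\det X=3-2\operatorname{Re}(xy+yz+zx).
$$
If $x,y,z$ are not all equal, this is $3-2(2+\cos2\vartheta)=1-4\tau^2$. If they are equal, then $\cos3\vartheta=\cos\vartheta$, so $\tau=0$ and $\det X=9$.\qed
\end{proof}

\begin{cor}\label{classify}
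Every $(n,k)$-frame is $m$-uniform for $m>n-k$. For $1\le m\le n-k$, the $m$-uniform $(n,k)$-frames are as follows:
\begin{enumerate}
\item if $m=1$ or $k=1$, the equal norm frames;
\item if $m=2$, the ETFs;
\item if $m=3$ and $k\ge2$, the ETFs for which $Q$ can be switched to $iC$, with $C$ a skew conference matrix;
\item if $m\ge4$ and $k\ge2$, there are none.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{rigid}, $F$ is $m$-uniform exactly when the principal minors of $P$, or equivalently of $Q$, are constant in each order $j\le m$. This gives the first two cases.

Let $m\ge3$ and $k\ge2$, so that $n\ge5$, and let $F$ be $m$-uniform. By (\ref{tau}) and (\ref{targets}), we have $1-4\tau^2<\bar g_4<9$. So both alternatives of Lemma \ref{four} occur among the $4\times4$ compressions of $Q$. It follows that $m=3$ and $\tau=0$. Hence $n=2k$ and $Q^2=(n-1)I$. After switching the off-diagonal entries of the first row to $i$, all off-diagonal entries are $\pm i$, so $Q=iC$. Conversely, the principal minors of $iC$ of orders $1,2,3$ are $0,-1,0$.\qed
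\end{proof}

We now come to the main result.

\begin{thm}\label{gap}
There are absolute constants $\varepsilon>0$ and $\beta_0$ with the following property. If $k\ge2$ and $4\le m\le n-k-\beta_0$, then every $(n,k)$-frame $F$ satisfies
$$
e_m^\infty(F)\ \ge\ \xi+\varepsilon\min\Big\{\xi-\frac kn,\ 1-\xi\Big\},\qquad\text{where }\xi=\xi_{n,k,m}.
$$
\end{thm}

\begin{cor}\label{spread}
Under the same hypotheses,
$$
e_m^\infty(F)-e_m^{\min}(F)\ \ge\ \frac{\varepsilon}{1+\varepsilon}\,\min\Big\{e_m^\infty(F)-\frac kn,\ 1-e_m^{\min}(F)\Big\}.
$$
\end{cor}

\begin{proof}
Let $d$ be the left side. By Proposition \ref{interlace}, both errors are within $d$ of $\xi$. The minimum on the right is therefore at most $d+\min\{\xi-\gamma,1-\xi\}$, which is at most $d+d/\varepsilon$ by Theorem \ref{gap}.\qed
\end{proof}

An equal norm frame has $\gamma\le e_m^{\min}\le e_m^\infty\le1$, so it satisfies the reverse inequality with constant $1$. The next example limits the other possible improvements of Theorem \ref{gap}.

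\begin{exmp}
Equal norm frames with $k=1$ attain $\xi$ for every $m\le n-1$. Frames with $Q=iC$ attain $\xi$ for $m=3$ when $n\ge8$, and Paley's construction provides them for arbitrarily large $n$. So neither $k\ge2$ nor $m\ge4$ can be weakened.

For the latter frames, the $4\times4$ compressions of $Q$ have characteristic polynomials $x^4-6x^2+1$ and $(x^2-3)^2$, and both occur. Thus
$$
e_4^{\min}=\tfrac12+\sqrt3\,c,\qquad e_4^\infty=\tfrac12+(1+\sqrt2)c.
$$
By (\ref{targets}), $(\xi_{n,n/2,4}-\frac12)/c$ tends to $\sqrt{3+\sqrt6}$. Hence the constant in Theorem \ref{gap} satisfies $\varepsilon\le(1+\sqrt2)/\sqrt{3+\sqrt6}-1<0.035$.
\end{exmp}

We prove Theorem \ref{gap} through three propositions, which treat bounded $m$, bounded $k$, and the case where both are large.

\begin{prop}\label{smallm}
Fix $m\ge4$. There is no sequence of $(n,k)$-frames with $k\ge2$, $n-k\to\infty$ and $e_m^\infty(F)-\xi=o(c)$.
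\end{prop}

\begin{proof}
Suppose there is one, and write $\Lambda=e_m^\infty(F)$. We pass to subsequences freely. Thus we may assume that $r$ is constant and that $\tau\to\tau_0$, where $|\tau_0|<1$ by (\ref{tau}).

By (\ref{moments}) and interlacing, the monic polynomials $c^{-i}\pi_i(\gamma+cx)$ with $i\le r$ have all their zeros in $[-m,m]$. We may therefore assume that they converge to polynomials $\hat\pi_i$. For $1\le h<r$ we have $k-h\ge k/m$, so (\ref{coeff}) gives $z_{r-h}/c^2\ge1/m-o(1)$. The $\hat\pi_i$ thus satisfy a three-term recurrence in which the limits of the $z_i/c^2$ are positive, and so their zeros strictly interlace. Now $(\Lambda-\gamma)/c$ tends to the largest zero of $\hat\pi_r$, at which $\hat\pi_0,\dots,\hat\pi_{r-1}$ are positive. Lemma \ref{key} gives $\E|\delta_j|=o(c^j)$ for $1\le j\le r$. Since $\delta_j=0$ for $j>k$, this holds for $1\le j\le4$.

On $j$-sets define $g_j(T)=\det Q_T-\bar g_j$. Expand $\det(P_T-\gamma I)$ in principal minors of $P$. If $\chi(T)\ne0$, then each proper subset of $T$ misses one of the pairs $\{a_i,b_i\}$, so its minor cancels in $\Delta g_j$. Hence $\Delta g_j=c^{-j}\delta_j$, and $\E|\Delta g_j|\to0$. By (\ref{Qrec}) and $|\mu|\le n$,
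$$
\E|\partial g_j|=O\big(\E|g_{j-1}|+\E|g_{j-2}|\big),\qquad\text{where }g_0=g_{-1}=0.
$$
Lemma \ref{invert} and induction now give $\E|g_j|\to0$ for $j\le4$.

Consequently we can choose $4$-sets $T$ such that every principal minor of $Q_T$ is within $o(1)$ of its value in (\ref{targets}). The minors of orders $1$ and $2$ bound the entries of $Q_T$, so we may assume that $Q_T\to X$. Then $X$ is a Seidel matrix whose principal minors of order $3$ equal $2\tau_0$, and $\det X=3-6\tau_0^2$. This number lies strictly between $1-4\tau_0^2$ and $9$, contrary to Lemma \ref{four}.\qed
\end{proof}

We will use the following standard fact twice. Let $v$ be a uniformly random unit vector in an $\ell$-dimensional complex subspace, where $\ell\ge2$, and let $q_i$ be the diagonal entries of the projection onto that subspace. Then $\sum q_i=\ell$. If $q_i=0$ then $v_i=0$, and otherwise
\begin{equation}\label{cap}
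\Pr\big(|v_i|^2>xq_i\big)=(1-x)^{\ell-1}\qquad(0\le x\le1).
\end{equation}

\begin{prop}\label{smallk}
Let $k\ge2$ and $\nu=\min\{m,n-m\}/n$. Every $(n,k)$-frame satisfies $e_m^\infty(F)\ge m/n+\nu/4$.
\end{prop}

\begin{proof}
Choose $v$ at random in a two-dimensional subspace of the range of $P$. By (\ref{cap}), $|v_i|^2$ is uniform on $[0,q_i]$, so its expected distance from any constant is at least $q_i/4$. Some $v$ therefore has $\sum_i\big||v_i|^2-1/n\big|\ge1/2$. For this $v$, the set $R=\{i:|v_i|^2>1/n\}$ satisfies $\sum_{i\in R}|v_i|^2-|R|/n\ge1/4$.

The numbers $w_i=m/n+\nu(1_R(i)-|R|/n)$ lie in $[0,1]$ and add up to $m$. So $(w_i)$ is a convex combination of indicators of $m$-sets, and some $m$-set $S$ has
$$
\|P_S\|\ge\sum_{i\in S}|v_i|^2\ge\sum_iw_i|v_i|^2\ge\frac mn+\frac\nu4,
$$
as required.\qed
\end{proof}

For large $k$ and $m$, the plan is to choose most of the erasures by Proposition \ref{interlace}, so that several eigenvalues come close to $\xi$. The remaining erasures are then adapted to one vector in the span of the corresponding eigenvectors. The next two lemmas measure the gain.

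\begin{lem}\label{local}
Let $s,\ell\ge2$. Let $K$ be a positive semidefinite matrix of order at least $\ell$ whose compressions of order at most $s$ have norm at most $1$. Then
$$
\lambda_\ell(K)\le\frac{2^\ell}{\ell}+\frac{2\tr(I-K)}{\ell(s-1)}.
$$
\end{lem}

\begin{proof}
Put $N=I-K$, so that $N_{ii}\ge0$. We first show that every index set $R$ satisfies
\begin{equation}\label{maurey}
\|K_R\|\le1+\frac1{s-1}\sum_{i\in R}N_{ii}.
\end{equation}
For real matrices this follows from \cite[Corollary 1]{BDSS}. We use Maurey's sampling argument. Let $z$ be a unit vector supported in $R$. Let $y$ be the sum of $s$ independent copies of the random vector that equals $e_i/\bar z_i$ with probability $|z_i|^2$, where $e_i$ is the $i$-th standard basis vector. Each copy has mean $z$, and $y$ has at most $s$ non-zero entries. Hence
$$
0\le\E\,y^*Ny\le s(s-1)\,z^*Nz+s\sum_{i\in R}N_{ii},
$$
which gives (\ref{maurey}).

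Now choose $v$ at random in the span of $\ell$ leading eigenvectors of $K$, and let $R=\{i:|v_i|^2>q_i/2\}$. Since $K\succeq\lambda_\ell(K)vv^*$, we have $\|K_R\|\ge\frac12\lambda_\ell(K)\sum_{i\in R}q_i$. Insert this in (\ref{maurey}) and take expectations using (\ref{cap}). The result is
$$
2^{-\ell}\,\ell\,\lambda_\ell(K)\le1+\frac{2^{1-\ell}\tr N}{s-1},
$$
as claimed.\qed
\end{proof}

\begin{lem}\label{schur}
Suppose that $e_m^\infty(F)<t<1$. Let $|U|=m-s$ with $s\ge2$, let $2\le\ell\le\min\{k,|U|\}$, and let $\lambda\le\lambda_\ell(P_U)$. Then
$$
\frac{1-\lambda}{t-\lambda}\le\frac{2^\ell}{\ell}+\frac{2}{\ell(s-1)}\min\Big\{n-\frac kt,\ \beta+s\Big\}.
$$
\end{lem}

\begin{proof}
Let $G=V_U^*V_U$, so that $\|G\|<t$, and let $K=V_{U^c}(tI-G)^{-1}V_{U^c}^*$. If $R\subseteq U^c$ and $|R|\le s$, then $G+V_R^*V_R\preceq tI$, and so $\|K_R\|\le1$. Thus Lemma \ref{local} applies.

Since $V_{U^c}^*V_{U^c}=I-G$, the non-zero eigenvalues of $K$ are the $k$ numbers $(1-\lambda_i(G))/(t-\lambda_i(G))$. The function $(1-x)/(t-x)$ is increasing and greater than $1$ for $x<t$. Hence $\lambda_\ell(K)\ge(1-\lambda)/(t-\lambda)$ and $\tr(I-K)\le n-|U|-k=\beta+s$. Also $K_{ii}\ge P_{ii}/t$ for $i\notin U$, and $P_{ii}<t$ for all $i$. Therefore $\tr(I-K)\le\sum_{i=1}^n(1-P_{ii}/t)=n-k/t$.\qed
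\end{proof}

To apply Lemma \ref{schur} we must locate the leading zeros of $J_{n,k,m}$, uniformly in all three parameters. For $1\le m<n-k$, define angles in $(0,\pi/2)$ by
$$
\sin^2\phi=\frac kn,\qquad\sin^2\psi=\frac mn,\qquad\theta=\phi+\psi,\qquad\omega=\frac\pi2-\theta.
$$
The number $\sin^2\theta$ is the upper edge of the MANOVA law, which has been observed for random subsets of many ETFs \cite{HZG}. Below, $\lesssim$ and $\asymp$ hide only absolute constants. We use repeatedly that $\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$, and that $\sin x\asymp x(\pi-x)$ on $[0,\pi]$. For instance,
\begin{equation}\label{sizes}
k\asymp n\phi^2,\qquad m\asymp n\psi^2,\qquad
\beta=n\sin\omega\sin(2\phi+\omega)\asymp n\omega(\phi+\omega)(\psi+\omega).
\end{equation}
Part (1) of the next lemma is equivalent to the estimate for Jacobi zeros behind \cite[Theorem 5.1]{MSS}. We include a short proof.

\begin{lem}\label{zeros}
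Let $1\le m<n-k$ and $\kappa=\min\{\phi,\psi,\omega\}$.
\begin{enumerate}
\item $\xi\le\sin^2\theta$.
\item Given $\ell$ and $0<\eta\le1/4$, there is $N_1$ such that, if $k,m,\beta\ge N_1$, then $J_{n,k,m}$ has at least $\ell$ zeros in $[\sin^2(\theta-\eta\kappa),1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $J_s=J_{n,k,s}(t)$. Averaging Lemma \ref{updown} gives
$$
(n-s)J_{s+1}=\big((n-2s)t-k+s\big)J_s-s\,t(1-t)J_{s-1}.
$$
Let $t=\sin^2x$ with $\theta\le x<\pi/2$, and let $\rho=\tan\psi\sin x\cos x$. The function
$$
f(s)=(n-2s)t-k+s-(n-s)\rho-s\,t(1-t)/\rho
$$
is affine in $s$, and
$$
\frac{f(0)}n=\frac{\sin x\sin(x-\psi)}{\cos\psi}-\sin^2\phi\ \ge\ \sin^2(x-\psi)-\sin^2\phi=\frac{f(m)}n\ \ge\ 0.
$$
So $f\ge0$ on $[0,m]$, and induction gives $J_{s+1}\ge\rho J_s>0$ for $s<m$. Thus $J_{n,k,m}$ has no zero in $[\sin^2\theta,1)$, which proves (1).

By \cite[(4.24.2)]{Sz}, the function $Y(x)=(\sin x)^{\alpha+1/2}(\cos x)^{\beta+1/2}\pi_r(\sin^2x)$ solves $Y''+qY=0$ on $(0,\pi/2)$, where
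$$
q(x)=(n+1)^2-\frac{\alpha^2-1/4}{\sin^2x}-\frac{\beta^2-1/4}{\cos^2x}.
$$
Comparing leading coefficients and the values at $t=0$ and $t=1$ shows that
$$
n^2t(1-t)-\alpha^2(1-t)-\beta^2t=n^2(\sin^2\theta-t)\big(t-\sin^2(\phi-\psi)\big).
$$
Therefore
$$
q(\theta-h)\ge\frac{4n^2\sin h\,\sin(2\theta-h)\sin(2\phi-h)\sin(2\psi-h)}{\sin^2(2\theta-2h)}.
$$
For $\eta\kappa/2\le h\le\eta\kappa$ this yields
$$
(\eta\kappa)^2q(\theta-h)\gtrsim\eta^3Z,\qquad
Z=n^2\kappa^3\,\frac{\phi\psi(\phi+\omega)(\psi+\omega)}{(\phi+\psi)\,\omega}.
$$
By (\ref{sizes}) and $\phi+\psi+\omega=\pi/2$, we have $Z\gtrsim k^2$, $Z\gtrsim m^2$ or $Z\gtrsim\beta^2$, according as $\kappa$ is $\phi$, $\psi$ or $\omega$. By Sturm's comparison theorem, $Y$ has at least $L\sqrt{q_0}/\pi-1$ zeros in an interval of length $L$ on which $q\ge q_0>0$. Applied to $[\theta-\eta\kappa,\theta-\eta\kappa/2]$, this proves (2).\qed
\end{proof}

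\begin{prop}\label{large}
There are absolute constants $N_0$ and $0<\varepsilon_0<1$ such that, if $k,m,\beta\ge N_0$, then every $(n,k)$-frame satisfies
$$
e_m^\infty(F)\ge\sin^2\theta+\varepsilon_0\min\{\sin^2\theta-\gamma,\ 1-\sin^2\theta\}.
$$
\end{prop}

\begin{proof}
We will choose $\ell\ge2$, then $0<\eta\le1/4$, and then $N_0$. The implied constants below do not depend on these choices. Put
$$
\sigma=\min\{\psi,\omega\},\quad t=\sin^2(\theta+\eta\sigma),\quad M=n\sigma\psi(\phi+\omega),\quad H=\frac{\omega}{\sigma\theta}.
$$
Then $t<1$, $H\ge2/\pi$, and $t-\sin^2\theta\asymp\eta\sigma\theta\omega$. Using (\ref{sizes}), we have the following estimates.
\begin{itemize}
\item If $\psi\le\omega$, then $\phi+\omega\asymp1$, $M\asymp m$ and $\sin^2\theta-\gamma\asymp\sigma\theta\omega$.
\item If $\psi>\omega$, then $\theta\asymp1$, $M\asymp\beta$ and $1-\sin^2\theta\asymp\sigma\theta\omega$.
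\end{itemize}
In both cases it suffices to prove that $e_m^\infty(F)\ge t$. Suppose instead that $e_m^\infty(F)<t$.

Let $u=\lceil n\sin^2(\psi-\eta\sigma)\rceil$ and $s=m-u$. We have
$$
m-n\sin^2(\psi-\eta\sigma)=n\sin(\eta\sigma)\sin(2\psi-\eta\sigma)\asymp\eta M.
$$
For large $N_0$ it follows that $s\ge2$ and $s-1\asymp\eta M$. Also $u\ge m/4$ and $n-k-u\ge\beta$. The angles $\phi,\psi',\omega'$ of the triple $(n,k,u)$ satisfy $\psi-\eta\sigma\le\psi'\le\psi$ and $\omega'\le2\omega$, so the least of them is at most $2\sigma$. For large $N_0$, Lemma \ref{zeros}(2) and Proposition \ref{interlace} therefore provide a $u$-set $U$ with
$$
\lambda_\ell(P_U)\ge\lambda:=\sin^2(\theta-3\eta\sigma).
$$

We now estimate both sides of Lemma \ref{schur}. Since $1-\lambda\gtrsim\omega^2$ and $t-\lambda\lesssim\eta\sigma\theta\omega$, the left side is $\gtrsim H/\eta$. If $\psi\le\omega$, then
$$
n-\frac kt=\frac{n(t-\gamma)}{t}\lesssim\frac{n\psi\omega}{\theta}\asymp HM.
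$$
If $\psi>\omega$, then $\beta+s\lesssim M\lesssim HM$. In both cases the lemma gives
$$
\frac H\eta\lesssim2^\ell+\frac{H}{\ell\eta}.
$$
Hence $1\le C(2^\ell\eta+1/\ell)$ for an absolute constant $C$. This is false if we take $\ell>2C$ and $\eta<2^{-\ell-1}/C$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{gap}]
If no pair $\varepsilon,\beta_0$ works, then there is a sequence of frames and integers $m$ with $k\ge2$, $m\ge4$, $\beta\to\infty$ and
\begin{equation}\label{contra}
0\le e_m^\infty(F)-\xi=o\big(\min\{\xi-\gamma,\ 1-\xi\}\big).
\end{equation}
After passing to a subsequence, we are in one of three cases.

Suppose that $m$ is constant. Then $\xi-\gamma\le mc$ by (\ref{moments}), and (\ref{contra}) contradicts Proposition \ref{smallm}.

Suppose that $m\to\infty$ and $k$ is constant. Since $n-m\to\infty$ too, we have $\gamma=o(\nu)$, with $\nu$ as in Proposition \ref{smallk}. The polynomial $J_{n,k,m}$ has at most $k$ non-zero zeros, and they add up to $km/n$. Together with Lemma \ref{zeros}(1), this gives
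$$
\frac mn\le\xi\le\frac mn+\gamma+2\sqrt{\gamma\nu}=\frac mn+o(\nu).
$$
So the minimum in (\ref{contra}) is at most $(1+o(1))\nu$. But Proposition \ref{smallk} gives $e_m^\infty(F)-\xi\ge(\frac14-o(1))\nu$, a contradiction.

Suppose finally that $m\to\infty$ and $k\to\infty$. The function $x+\varepsilon_0\min\{x-\gamma,1-x\}$ is increasing, and $\xi\le\sin^2\theta$. Hence Proposition \ref{large} remains true with $\xi$ in place of $\sin^2\theta$, which contradicts (\ref{contra}).\qed
\end{proof}

We have not computed admissible values of $\varepsilon$ and $\beta_0$, and we do not know whether $\beta_0$ can be taken to be $0$. For $k\ge2$, $m\ge4$ and $n-k-\beta_0<m\le n-k$, Theorem \ref{rigid} and Corollary \ref{classify} give the strict inequality $e_m^\infty(F)>\xi$, but no uniform constant.

These results have a geometric reading. The number $\|P_S\|$ is the squared cosine of the smallest angle between the range of $V$ and the coordinate subspace indexed by $S$. The number $\det P_T$ is the squared volume of the parallelepiped spanned by the frame vectors indexed by $T$. By Theorem \ref{rigid}, if a non-zero subspace makes the same positive angle with all $m$-dimensional coordinate subspaces, then these volumes are constant in each dimension up to $m$. For $m\ge4$ such a subspace must be a line. In the range of Theorem \ref{gap}, no subspace of higher dimension comes close to having this property, in the relative sense of Corollary \ref{spread}.

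\begin{thebibliography}{99}

\bibitem{ABS} K. Attas, A. Boussa\"iri, I. Souktani, Characterization of $k$-spectrally monomorphic Hermitian matrices, arXiv preprint, 2019.

\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu, S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, arXiv:2012.04031.

\bibitem{BP} B. G. Bodmann, V. I. Paulsen, Frames, graphs and erasures, Linear Algebra Appl. 404 (2005) 118--146.

\bibitem{CK} P. G. Casazza, J. Kova\v{c}evi\'c, Equal-norm tight frames with erasures, Adv. Comput. Math. 18 (2003) 387--430.

\bibitem{GJ} J. E. Graver, W. B. Jurkat, The module structure of integral designs, J. Combin. Theory Ser. A 15 (1973) 75--90.

\bibitem{HZG} M. Haikin, R. Zamir, M. Gavish, Random subsets of structured deterministic frames have MANOVA spectra, Proc. Natl. Acad. Sci. USA 114 (2017) E5024--E5033.

\bibitem{HS} T. R. Hoffman, J. P. Solazzo, Complex equiangular tight frames and erasures, Linear Algebra Appl. 437 (2012) 549--558; arXiv:1107.2267.

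\bibitem{HP} R. B. Holmes, V. I. Paulsen, Optimal frames for erasures, Linear Algebra Appl. 377 (2004) 31--51.

\bibitem{King} E. J. King, $k$-Homogeneous equiangular tight frames, arXiv:2505.00160.

\bibitem{Ly} R. Lyons, Determinantal probability measures, Publ. Math. Inst. Hautes \'Etudes Sci. 98 (2003) 167--212.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families III: Sharper restricted invertibility estimates, arXiv:1712.07766.

\bibitem{Rav} M. Ravichandran, Principal submatrices, restricted invertibility, and a quantitative Gauss--Lucas theorem, Int. Math. Res. Not. IMRN (2020).

\bibitem{SH} T. Strohmer, R. W. Heath, Jr., Grassmannian frames with applications to coding and communication, Appl. Comput. Harmon. Anal. 14 (2003) 257--275.

\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, RI, 1975.

\end{thebibliography}

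\end{document}
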